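# A List LS-Decomposition Approach for Recovering Fixed-Rank Data When Most Readings Are Anomalies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensory data matrices suffer from missing entries, noise and anomalies. LS-Decomposition separates a low-rank matrix from the anomalies by convex programming, but it can fail once one-sided anomalies form a majority. We show that, for $n\times n$ matrices of fixed rank, polynomial-time recovery remains possible at every anomaly rate below one. First, suppose that a fraction $\alpha$ of the records are genuine, with random positions and noise at most $\delta$, and that an adversary forges the rest. From $n\cdot\mathrm{polylog}(1/\delta)$ records of a bounded matrix, for fixed $\alpha$ and $\eta$, we compute $O(1/\alpha\eta)$ values per entry. On all but a fraction $\eta$ of the entries, one value is within $9\delta$ of the truth. For incoherent matrices, $O(n)$ records suffice at every precision. Second, if records are independent and the true value of each entry is its most likely reading by a fixed margin, we recover an incoherent integer matrix exactly from $O(n\log n)$ records. Third, $O(n\log n)$ records suffice to separate an unlabeled mixture of such matrices in general position, with fixed positive weights. The list size has optimal order. Our bounds grow at least exponentially with the rank, and under the Learning With Errors assumption the general list guarantee cannot have polynomial dependence on it.

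## I. Introduction

A wireless sensor network reports a matrix whose rows are nodes and whose columns are time slots. Correlation in the monitored field makes this matrix nearly low-rank. The sink sees only part of it, and some of the readings that arrive are wrong. Liu, Wang, Kong, Qiu and Wu [1] proposed *LS-Decomposition* for this situation. It solves

$$\min_{L,S}\ \|L\|_*+\lambda\|S\|_1\quad\text{s.t.}\quad \|\mathcal P_{\mathcal O}(R-L-S)\|_F\le\delta, \tag{1}$$

where $R$ holds the readings and $\mathcal O$ is the observed set. Their guarantee assumes a sufficiently small density of anomalies.

However, failing hardware or injected packets can make anomalies the majority, and then (1) can fail on the simplest data. Let every entry of $L$ equal $2$, let there be no noise, and let more than half of the observed readings be at most $1$. Lowering every entry of $L$ by $1$ decreases both terms of (1). So $L$ is not a solution for any $\lambda$, even if the anomalies are all different and $2$ is the only repeated reading.

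The nonconvex problem that (1) relaxes counts anomalies instead of adding their sizes, and it is not misled by this example. The obstacle is computational. When only $O(n\log n)$ entries are observed, one cannot rely on finding fully observed minors to test. Moreover, anomalies may outnumber the genuine readings at every level of accuracy.

In this paper, we overcome this obstacle for every fixed rank.

1. **List recovery (Theorem 1).** The genuine records may be any fixed fraction of the input, and the rest may be forged in both position and value. We compute a short list for each entry that contains the true value, up to the noise level, on most entries. No incoherence is needed. With incoherence, linearly many records suffice at every precision.
2. **Exact recovery (Theorem 2).** For independent records of an incoherent integer matrix, the true value need only be the most likely reading, by a fixed margin. We recover the whole matrix from $O(n\log n)$ records.
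3. **Mixtures (Theorem 3).** Each record may come from one of a fixed number of incoherent integer matrices in general position, without a label. If the weights are bounded below, we recover all of them from $O(n\log n)$ records.

Theorem 4 gives limits on the list size and on the dependence on the rank. The constants and the polynomial running times are large, and we make no claim of practicality.

Section II reviews related work, and Section III gives the models. Section IV collects known tools. Section V states the guarantees, and Section VI describes the algorithm. Section VII concludes. The proofs are in the appendix.

## II. Related Work

We first discuss robust matrix completion, then learning with a majority of outliers, and finally the techniques we borrow.

Without anomalies, nuclear norm minimization completes a $\mu$-incoherent rank-$r$ matrix from $O(\mu rn\log n)$ entries [2]. A small fraction of anomalies is handled in [3]–[6]. The fraction may approach one when the anomalies have independent symmetric signs [7], [8]. The example above shows that (1) needs some such restriction beyond one half. We need no symmetry, but these works allow the rank to grow and we do not.

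Pimentel-Alarcón [9] introduced mixture matrix completion, proved identifiability results, and proposed a heuristic. Chen, Ma, Poor and Chen [10] gave a provable algorithm for mixtures observed through Gaussian measurements. We know of no earlier polynomial-time guarantee for general mixtures of this kind from nearly linearly many entries.

Our adversarial model is the list-decodable model of Charikar, Steinhardt and Valiant [11]. In list-decodable regression [12], [13], the covariates are observed, whereas here both factors are unknown. For fixed rank and full observation, Cohen-Addad et al. [14] give an approximation scheme for minimizing the number of anomalies, using the density of the instance.

Our generalization bound combines counting the sign patterns of low-rank matrices [15] with the max-norm argument of [16]. We use skeleton approximations built from maximum-volume rows and columns [17]. The idea of halving the error while giving up a few rows and columns, and restoring them by regression, is from Kelner et al. [18]. Lemma 5 uses low-rank enumeration in the manner of Frieze and Kannan [19]. The new ingredient is a loop that alternately refines and prunes lists, so that neither their size nor their statistical complexity grows from round to round.

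## III. System Model and Problem Statement

### A. Notations

As in the analysis of [1], we work with $n\times n$ matrices. We write $\|L\|_\infty=\max_{i,t}|L_{it}|$ and $x_+=\max(x,0)$. The submatrix on rows $I$ and columns $J$ is $L_{IJ}$. A *rectangle* is a set $I\times J$. The letters $C,C_0$ denote absolute constants.

A rank-$r$ matrix can be written as $L_{it}=u_i^\top\Sigma v_t$, with $\Sigma$ invertible and
$$\frac1n\sum_i u_iu_i^\top=\frac1n\sum_t v_tv_t^\top=I_r .$$
It is *$\mu$-incoherent* if $\|u_i\|^2,\|v_t\|^2\le\nu$ for all $i,t$, where $\nu:=\mu r$. We never restrict the condition number of $\Sigma$.

### B. Measurement Model

The sink receives a multiset $\mathcal R$ of *records* $(i,t,y)$, each consisting of a node, a time slot and a rational value.

**Adversarial model.** There are $m$ genuine records. Their positions are uniformly random, with or without replacement, and their values satisfy $|y-L_{it}|\le\delta$. An adversary who sees $L$ and these records adds arbitrary records, subject to $|\mathcal R|\le m/\alpha$. The sink is not told which records are genuine. This includes randomly located anomalies of rate $1-\alpha$ with arbitrary values.

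**Independent model.** The records are independent. Each has a uniform position $(i,t)$ and a value drawn from an unknown law $\pi_{it}$, which may depend arbitrarily on the entry. We write $\pi_{it}(y)$ for the probability of the value $y$.

### C. Problem Statement

A list of numbers at $(i,t)$ is *$\epsilon$-correct* if one of them is within $\epsilon$ of $L_{it}$.

**Problem 1 (List LS-Decomposition).** In the adversarial model, compute short lists that are $O(\delta)$-correct on most of the $n^2$ entries.

**Problem 2 (Exact recovery).** In the independent model, compute every entry of the underlying low-rank matrix or matrices.

The algorithms are given the numerical parameters in the theorems, but not the laws $\pi_{it}$ or the mixture weights.

## IV. Existing Results

The *max norm* $\gamma_2(W)$ is the minimum of $\max_i\|x_i\|\cdot\max_t\|y_t\|$ over all representations $W_{it}=x_i^\top y_t$. It is a norm with a semidefinite description. The indicator of a rectangle has max norm at most $1$.

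**Fact 1** (Grothendieck's inequality; see [16]). If $\gamma_2(W)\le1$, then $W\in2\,\mathrm{conv}\{xy^\top:x,y\in\{\pm1\}^n\}$.

**Fact 2** ([20]). A family of $s\ge v$ real quadratic polynomials in $v$ variables has at most $(Cs/v)^v$ sign patterns in $\{-,0,+\}^s$.

**Fact 3** (maximum volume; see [17]). A finite nonempty family of vectors of rank at most $s$ has $s$ members, with repetition allowed, such that every member is a combination of them with coefficients in $[-1,1]$.

We call these members a *spanner*. Fact 3 follows from Cramer's rule for a basis of maximum volume. We also use the standard symmetrization, contraction, finite-class, bounded-differences and VC inequalities [21], and the matrix Bernstein inequality [22].

The following standard form of the Learning With Errors assumption [23], [24] is used only in Theorem 4(ii).

**Assumption (LWE).** Let $n$ and a prime $q\ge r^2$ be polynomially bounded in $r$. Let $A\in\{0,\dots,q-1\}^{n\times r}$ be uniform. Let $S\in\mathbb Z^{r\times n}$ and $E\in\mathbb Z^{n\times n}$ have independent discrete Gaussian entries of width $\Theta(\sqrt r)$. Then no polynomial-time algorithm distinguishes $AS+E\bmod q$ from a uniform matrix with constant advantage.

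## V. Conditions and Performance Guarantees

### A. A Majority of Arbitrary Anomalies

When $\alpha\le1/2$, the adversary can supply equally many records of another low-rank matrix. Lists are therefore unavoidable.

**Theorem 1.** *Let $\alpha\in(0,1]$, $\eta,\delta\in(0,1/2]$ and $b=\lceil\log_2(1/\delta)\rceil$. Let $L$ have rank at most $r$ and $\|L\|_\infty\le1$. In the adversarial model, suppose that either*

*(a) $m\ge n\left(\dfrac{rb}{\alpha\eta}\right)^{Cr}$, or*

*(b) $L$ has rank $r$, is $\mu$-incoherent, and $m\ge n\left(\dfrac{\mu r}{\alpha\eta}\right)^{Cr^2}$.*

*With probability at least $1-4e^{-n}$, the algorithm of Section VI returns lists of at most $33/(\alpha\eta)$ values that are $9\delta$-correct on all but $\eta n^2$ entries. For fixed $r$, it runs in time polynomial in $n,b,1/\alpha,1/\eta$ and the input length.*

In case (b), the number of records does not depend on $\delta$. For an integer matrix with noiseless genuine records, rescaling and rounding gives lists that contain the exact values on the same entries.

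### B. Conditions for Exact Recovery

**Theorem 2.** *Fix $r$, $\mu$ and $\beta>0$. Let $L$ be a $\mu$-incoherent rank-$r$ integer matrix with $\|L\|_\infty\le2^w$. In the independent model, suppose that*
$$\pi_{it}(L_{it})\ge\pi_{it}(y)+\beta\qquad\text{for all }i,t\text{ and all }y\ne L_{it}. \tag{2}$$
*There is $C_1=C_1(r,\mu,\beta)$ such that, for $n\ge C_1$, one can recover $L$ exactly from $C_1n\log n$ records with probability at least $1-n^{-10}$. The running time is polynomial in $n$, $w$ and the input length.*

For example, $99\%$ of the readings may be too low, provided that no single wrong value has probability above $0.5\%$. The margin in (2) cannot be zero, since an equal mixture of two matrices does not single out either one. In that situation we can generally recover both.

Rank-$r$ matrices $L^k=U^k(V^k)^\top$ are *in general position* if none has a zero row or column and, for all $k\neq k'$, any $2r$ rows of $[U^k\ U^{k'}]$ are independent, as are any $2r$ rows of $[V^k\ V^{k'}]$. For fixed rank, independent uniform integer factors in $[-n^{3r},n^{3r}]$ are in general position and $O(1)$-incoherent with probability $1-o(1)$.

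**Theorem 3.** *Fix $r$, $\mu$ and $\beta>0$. Let $L^1,\dots,L^K$, with $K\ge2$, be $\mu$-incoherent rank-$r$ integer matrices in general position, with entries bounded by $2^w$. In the independent model, let each record take its value from $L^k$ with probability $\alpha_k\ge\beta$, where $\sum_k\alpha_k=1$. Then the set $\{L^1,\dots,L^K\}$ can be recovered exactly, with sample, time and probability bounds as in Theorem 2.*

In both theorems the order $n\log n$ is necessary, because every row must be observed.

### C. Limits of List Recovery

**Theorem 4.** *Consider algorithms whose lists are $9\delta$-correct on all but $\eta n^2$ entries with probability at least $3/4$.*

*(i) Let $\alpha\le1/2$, $\eta\le1/4$ and $\delta\le\alpha\eta/4$, and let $n,m$ be large. Such an algorithm needs lists of more than $1/(40\alpha\eta)$ values, even for $4$-incoherent matrices of rank one.*

*(ii) Assume LWE and let $\eta=1/2$. No such algorithm for all matrices of rank at most $r$ with $\|L\|_\infty\le 1$ has both $m/n$ and its list size polynomial in $r,b,1/\alpha$, and running time polynomial in these and $n$.*

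## VI. Refine-and-Select Approach

Each round halves the error of the lists. It first uses the low rank of $L$ to turn the lists into many more accurate *candidate matrices*. It then solves a semidefinite program that decides where each candidate should be trusted. This program is convex in the weights of the candidates, so a wrong value has no influence through its magnitude.

### A. Parameters

**Table I. Parameters for the two cases of Theorem 1**

| | Case (a) | Case (b) |
|---|---|---|
| Fraction of rows or columns given up, $\theta$ | $\eta/(4b)$ | $\eta/(4\nu)$ |
| Coefficient bound, $\Gamma$ | $1$ | $\lceil2\sqrt\nu\rceil$ |
| Number of labels, $Q$ | $(2\ell)^r$ | $d^r(2\ell)^{r^2}$ |

In both cases,
$$\omega=\Big(\frac{\theta}{r+1}\Big)^2,\quad \ell=\Big\lceil\frac8{\alpha\omega}\Big\rceil,\quad g=r\Gamma,\quad H=234g^3,\quad \Lambda=Q^2(16rH)^{4r}.$$
Case (b) also uses $m_0=\lceil rn(8C_0\nu/\theta)^3\rceil$ and $d=\lceil8m_0/(\alpha\theta n)\rceil$, with $C_0$ from Lemma 1. In that case, each record is copied into a *reserve* independently with probability $2m_0/m$, once at the start.

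### B. Candidates

Pad each current list to exactly $2\ell$ items. A *frame* consists of tuples $I_0,J_0\in[n]^r$ and an $r\times r$ matrix $\hat M$ whose entries are chosen from the lists at $I_0\times J_0$.

Given a frame, a *row label* $\sigma$ assigns to every row $i$ a matrix $P_i\in\mathbb R^{r\times r}$ and a vector $z_i\in\mathbb R^r$.

- In case (a), $\sigma\in[2\ell]^r$ selects the entries of $z_i$ from the lists at $\{i\}\times J_0$. We put $J_i=J_0$ and $P_i=\hat M$.
- In case (b), $\sigma\in[d]^r\times[2\ell]^{r\times r}$. Its first part selects $r$ reserve records of row $i$, with columns $J_i$ and values $z_i$. Its second part selects the entries of $P_i$ from the lists at $I_0\times J_i$. If a selected record does not exist, put $P_i=0$ and $z_i=0$.

Let $a_i^\sigma$ minimize $\|a^\top P_i-z_i^\top\|_\infty$ over $a\in[-\Gamma,\Gamma]^r$. Define column labels $\tau$ and vectors $c_t^\tau$ symmetrically. The candidates at scale $\xi$ are the matrices
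$$B_{it}=(a_i^\sigma)^\top\hat M c_t^\tau+h\xi, \tag{3}$$
over all frames, all labels $\sigma,\tau$, and all integers $|h|\le H$. Each has rank at most $r+1$.

### C. Selection

Enumerate the candidates as $B^k$. For a budget $\ell'$, solve the following program over $n\times n$ matrices $W^k$:
$$
\begin{aligned}
\min\ &\sum_{(i,t,y)\in\mathcal R}\Big(1-\sum_{k:\,|B^k_{it}-y|\le2\xi}W^k_{it}\Big)_+\\
\text{s.t.}\ &W^k_{it}\ge0,\qquad\sum_kW^k_{it}\le\ell',\qquad\sum_k\gamma_2(W^k)\le\ell'\Lambda .
\end{aligned}\tag{4}
$$
A feasible solution within $|\mathcal R|/\ell'$ of the optimum suffices.

Call $z\in\xi\mathbb Z\cap[-2,2]$ *heavy* at $(i,t)$ if the candidates with $|B^k_{it}-z|\le4\xi$ have total weight at least $1/2$ there. The new list is a maximal set of heavy points with pairwise distances greater than $8\xi$. It has at most $2\ell'$ items.

**Table II. List LS-Decomposition**

1. Set every list to $\{0\}$. In case (b), draw the reserve.
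2. For $j=1,\dots,b$:
   - Put $\xi=2^{b-j}\delta$. Put $\ell'=\ell$ if $j<b$, and $\ell'=\lceil16/(\alpha\eta)\rceil$ if $j=b$.
   - Form the candidates (3), solve (4), and replace the lists.
3. Output the lists.

## VII. Conclusion

For fixed rank, a majority of anomalies does not prevent polynomial-time recovery from nearly linearly many records. Arbitrary anomalies leave a short list on most entries. For incoherent integer matrices, independent anomalies leave no ambiguity when the true reading is the most likely one by a fixed margin. It remains to find practical algorithms, and conditions on the factors that permit polynomial dependence on the rank.

## Appendix

### A. Proof of Theorem 1

The proof has four steps: a uniform sampling bound, the selection step, the choice of a frame, and the refinement step. We write $\mathbb E$ for the average over all entries and $\mathbb E_m$ for the average over the $m$ genuine positions.

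Let $\mathcal G$ be the set of matrices
$$G_{it}=x_iy_t\mathbf 1\{|D_{it}|\le1\},\qquad x,y\in\{-1,0,1\}^n,\quad\operatorname{rank}D\le3r.$$
It is closed under negation and contains all indicators of rectangles.

**Lemma 1.** *There is $C_0\ge1$ such that, for $m\ge rn$, the following holds with probability at least $1-e^{-n}$. For all $s>0$ and all $G\in s\,\mathrm{conv}\,\mathcal G$,*
$$\mathbb E\,G_+\le\mathbb E_mG_++C_0s(rn/m)^{1/3}. \tag{5}$$

*Proof.* By homogeneity, take $s=1$. First sample with replacement. Factoring $D$ uses $6rn$ variables. The indicators on the sample are determined by the signs of the $2m$ quadratics $D_{it}\pm1$. By Fact 2, or trivially if $m<3rn$, the class $\mathcal G$ has at most $9^n(Cm/rn)^{6rn}$ restrictions to the sample. Its Rademacher complexity is therefore at most
$$C\sqrt{(rn/m)\log(Cm/rn)}=O\big((rn/m)^{1/3}\big).$$
Taking the convex hull does not change this complexity, and applying $x\mapsto x_+$ does not increase it. Symmetrization bounds the expected supremum of $\mathbb EG_+-\mathbb E_mG_+$ by twice the complexity. The bounded-differences inequality adds $\sqrt{n/(2m)}$, with failure probability $e^{-n}$.

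The supremum is a convex function of the empirical measure. By Hoeffding's comparison theorem [25], its moment generating function is no larger under sampling without replacement. The same bound follows. ∎

From now on, assume (5). It is uniform, so the same records may be used in every round. Each hypothesis of Theorem 1, with $C$ large enough, implies
$$3C_0\ell\Lambda(rn/m)^{1/3}\le\omega/4. \tag{6}$$
Hypothesis (b) also implies $m\ge2m_0$.

**Lemma 2 (selection).** *Let $\xi\ge\delta$, $\omega'\ge\omega$ and $\ell'=\lceil8/(\alpha\omega')\rceil$. Suppose that $I\times J$ splits into at most $\Lambda$ rectangles, on each of which some candidate is within $\xi$ of $L$. Then the new lists are $9\xi$-correct on all but $\omega'n^2$ entries of $I\times J$.*

*Proof.* Assign a suitable candidate to each rectangle. Let $W_*^k$ be the sum of the indicators of the rectangles assigned to $B^k$. If $W$ is the computed solution of (4), then
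$$W'=(1-1/\ell')W+W_*$$
is feasible. Every genuine record in $I\times J$ has loss zero at $W'$. The loss of any other record increases by at most $1/\ell'$. By near-optimality of $W$, the total loss at $W$ of the genuine records in $I\times J$ is at most
$$2|\mathcal R|/\ell'\le m\omega'/4.$$

Define the weight near the truth by
$$F_{it}=\sum_kW^k_{it}\mathbf 1\{|B^k_{it}-L_{it}|\le3\xi\},$$
and put $G=\mathbf 1_{I\times J}-F$. A candidate within $2\xi$ of a genuine value is within $3\xi$ of $L_{it}$. Hence $\mathbb E_mG_+\le\omega'/4$.

Each $B^k-L$ has rank at most $3r$. By Fact 1, $G\in3\ell'\Lambda\,\mathrm{conv}\,\mathcal G$, regardless of the number of candidates. Since $\ell'\le\ell$, (5) and (6) give $\mathbb EG_+\le\omega'/2$.

Thus $F_{it}\ge1/2$ on all but $\omega'n^2$ entries of $I\times J$. At each such entry, the grid point nearest to $L_{it}$ is heavy. By maximality, a listed point lies within $8\xi$ of that grid point. ∎

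**Lemma 3 (frame).** *Let $\kappa>0$ and $\vartheta=(r+1)\sqrt\kappa$. Suppose that $|I|,|J|>\vartheta n$ and that at most $\kappa n^2$ entries of $I\times J$ are marked. Then there are $I'\subseteq I$ and $J'\subseteq J$, each obtained by deleting at most $\vartheta n$ indices, with the following property. The rows of $L$ in $I'$ have an $r$-element spanner $I_0$, the columns in $J'$ have an $r$-element spanner $J_0$, and neither $I_0\times J'$ nor $I'\times J_0$ contains a mark.*

*Proof.* Delete the rows and columns with more than $\sqrt\kappa n$ marks. There are at most $\sqrt\kappa n$ of each. Choose a spanner $I_0$ of the remaining rows. Delete the at most $r\sqrt\kappa n$ columns with a mark in $I_0$, obtaining $J'$. Choose a spanner $J_0$ of $J'$. Finally, delete the at most $r\sqrt\kappa n$ rows with a mark in $J_0$. This deletes no row of $I_0$. ∎

Suppose that a frame satisfies $\|\hat M-M\|_\infty\le\epsilon$, where $M=L_{I_0J_0}$. Call row $i$ *served* if both of the following hold.

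1. Row $i$ of $L$ is a combination of the rows $I_0$, with coefficient vector $a_i\in[-\Gamma,\Gamma]^r$.
2. For some label $\sigma(i)$, the arrays $P_i$ and $z_i$ are entrywise within $\epsilon$ of $L_{I_0J_i}$ and $L_{iJ_i}$. Moreover, each column of $L$ in $J_0$ is a combination of the columns $J_i$ with coefficients in $[-\Gamma,\Gamma]$.

Define served columns, with coefficients $c_t$ and labels $\tau(t)$, symmetrically.

**Lemma 4 (refinement).** *If all rows in $I$ and all columns in $J$ are served, then*
$$\big|(a_i^{\sigma(i)})^\top\hat Mc_t^{\tau(t)}-L_{it}\big|\le13g^3\epsilon\qquad\text{on }I\times J. \tag{7}$$
*If $\epsilon=18\xi$, then $I\times J$ has a partition as required in Lemma 2.*

*Proof.* Write $\hat a=a_i^{\sigma(i)}$ and $\hat c=c_t^{\tau(t)}$. All coefficient vectors have $\ell_1$-norm at most $g$. The vector $a_i$ has fitting residual at most $(g+1)\epsilon\le2g\epsilon$, and hence so does $\hat a$. We obtain in turn
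$$\|(\hat a-a_i)^\top P_i\|_\infty\le4g\epsilon,\qquad\|(\hat a-a_i)^\top L_{I_0J_i}\|_\infty\le6g\epsilon,\qquad\|(\hat a-a_i)^\top M\|_\infty\le6g^2\epsilon.$$
Likewise $\|M(\hat c-c_t)\|_\infty\le6g^2\epsilon$. Since $L_{it}=a_i^\top Mc_t$, the identity
$$\hat a^\top\hat M\hat c-L_{it}=\hat a^\top(\hat M-M)\hat c+(\hat a-a_i)^\top M\hat c+a_i^\top M(\hat c-c_t)$$
proves (7).

Now let $\epsilon=18\xi$, and let $E_{it}=L_{it}-(a_i^{\sigma(i)})^\top\hat Mc_t^{\tau(t)}$ on $I\times J$. This matrix has rank at most $2r$ and entries bounded by $H\xi$. Fact 3, applied to its rows, gives
$$E_{it}=H\xi\,p_i^\top q_t,\qquad p_i,q_t\in[-1,1]^{2r}.$$
Divide this cube into $(16rH)^{2r}$ cells of side $1/(8rH)$. Group rows by their label and the cell of $p_i$, and group columns likewise. This gives at most $\Lambda$ rectangles.

On each rectangle, $E$ varies by at most $\xi/2$. So it is within $\xi$ of a single value $h\xi$ with integer $|h|\le H$. The corresponding candidate (3) is within $\xi$ of $L$ there. ∎

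**The induction.** We claim that after round $j$ there is a rectangle on which the lists are $9\cdot2^{b-j}\delta$-correct, except at $\omega_jn^2$ entries. Here $\omega_j=\omega$ for $j<b$, and $\omega_b=\eta/2$. On each side, the rectangle omits at most $j\theta n$ indices in case (a), and at most $\theta n$ in case (b).

For $j=0$, the claim follows from $\|L\|_\infty\le1$. In round $j$, put $\epsilon=18\xi$ and mark the entries of the previous rectangle whose lists are not $\epsilon$-correct. Apply Lemma 3 with $\kappa=\omega$. Since $I_0\times J_0$ has no marks, some frame on $I_0,J_0$ has $\|\hat M-M\|_\infty\le\epsilon$. By Lemmas 4 and 2, it suffices to find enough served rows and columns.

**Case (a).** Every row of $I'$ and every column of $J'$ is served. At most $\theta n$ further indices are lost on each side, as claimed.

**Case (b).** For every unit vector $x$, the numbers $(x^\top v_t)^2$ have mean $1$ and are at most $\nu$. Hence
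$$\#\{t:|x^\top v_t|>1/2\}\ge\frac{3n}{4\nu}. \tag{8}$$
Call a set of columns *spanning* if it meets the set in (8) for every unit vector $x$. Define spanning sets of rows in the same way.

For a spanning set, the convex hull of its vectors $\pm v_t$ contains the ball of radius $1/2$. So every column of $L$ is a combination of its columns with coefficients of $\ell_1$-norm at most $2\sqrt\nu$. It is therefore a combination of any spanner of the set, with coefficients in $[-\Gamma,\Gamma]$.

The sets $I'$ and $J'$ each omit at most $2\theta n\le n/(4\nu)$ indices, so they are spanning. Thus the first condition for being served holds for every row and column.

By Chernoff's bound and Lemma 1, the following hold except with probability $3e^{-n}$: the reserve has at most $4m_0/\alpha$ records, at least $m_0$ of them are genuine, and its genuine positions satisfy (5) with $m_0$ in the error term.

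Let $A$ be the set of rows whose genuine reserve records in $J'$ do not form a spanning set of columns. For each $i\in A$, choose a unit vector $x_i$ witnessing this. The matrix
$$G_{it}=\mathbf 1\{i\in A,\ t\in J',\ |2x_i^\top v_t|>1\}$$
lies in $2\,\mathrm{conv}\,\mathcal G$ and vanishes at all genuine reserve positions. By (8) and (5),
$$\frac{|A|}{2\nu n}\le\mathbb EG\le2C_0(rn/m_0)^{1/3}\le\frac{\theta}{4\nu}.$$
So $|A|\le\theta n/2$. Also, at most $\theta n/2$ rows have more than $d$ reserve records.

For any other row $i$, let $J_i$ be a spanner of its genuine reserve columns in $J'$. The recorded values have error at most $\delta\le\epsilon$, and $I_0\times J_i$ has no marks. Hence the row is served. The same argument applies to columns. At most $\theta n$ indices on each side are unserved, including any lost in earlier rounds. This completes the induction.

After round $b$, the fraction of entries that are not $9\delta$-correct is at most $\eta/4+\eta/4+\eta/2=\eta$. The list size is at most $2\lceil16/(\alpha\eta)\rceil\le33/(\alpha\eta)$.

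Each round has at most $n^{2r}(2\ell)^{r^2}Q^2(2H+1)$ candidates. Program (4) is a bounded, strictly feasible semidefinite program. List values lie on a grid in $[-2,2]$, so their bit lengths do not accumulate. The running time is therefore polynomial for fixed $r$. ∎

### B. Proof of Theorem 2

Here and in Appendix C, implicit constants may depend on $r,\mu,\beta$ and on a small constant $\eta$, chosen below. We split the records into a bounded number of independent batches, each of size $m'=C_2n\log n$ with $C_2$ large.

**Exact lists.** Since $\pi_{it}(L_{it})\ge\beta$, we may regard each record as genuine with probability $\beta$, independently of its position. With overwhelming probability, the first batch has at least $\lceil\beta m'/2\rceil$ genuine records. Designate that many as genuine. Apply Theorem 1(b) to $2^{-w}L$, with $\alpha=\beta/2$ and $\delta=2^{-w}/20$. After rescaling and rounding, we have lists of constant size that contain $L_{it}$ exactly on all but $\eta n^2$ entries.

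We next extract one matrix from the lists. Given a known set $\mathcal X$ of triples to be ignored, define
$$s(B)=\Pr\big[y=B_{it},\ (i,t,y)\notin\mathcal X\big]$$
for a fresh record $(i,t,y)$. Put $\eta'=8\eta+2(r+1)\sqrt\eta$, and assume $\eta'<1$.

**Lemma 5.** *Fix lists of constant size and a set $\mathcal X$. From one fresh batch, with probability at least $1-n^{-12}$, we can compute in polynomial time a matrix $B$ of rank at most $r$ with the following property. For every $L$ of rank at most $r$ that the lists contain on all but $\eta n^2$ entries, $s(B)\ge s(L)-\eta'$.*

*Proof.* Use the frames and labels of case (a), so that the number $Q$ of labels is constant. Allow each row and each column to choose its own label. Each such labeling gives a matrix $\big((a_i^{\sigma(i)})^\top\hat Mc_t^{\tau(t)}\big)_{i,t}$ of rank at most $r$. By Lemma 3 and (7) with $\epsilon=0$, one of these equals $L$ on all but $2(r+1)\sqrt\eta\,n^2$ entries. It remains to maximize $s$ over frames and labelings to within $8\eta$.

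For a fixed frame, the score is $x^\top Ax'/n^2$. Here $x,x'\in\{0,1\}^{nQ}$ encode the labels and have norm $\sqrt n$. The matrix $A\in[0,1]^{nQ\times nQ}$ holds the agreement probabilities conditional on the position.

The batch gives an unbiased estimate $\hat A$, to which each record contributes one $Q\times Q$ block. Each summand has norm at most $Qn^2/m'$, and the matrix variance is at most $Q^2n^3/m'$. By the matrix Bernstein inequality, $\|\hat A-A\|\le\eta n$ for all $O(n^{2r})$ frames, with the stated probability.

Let $\tilde A$ retain the singular values of $\hat A$ above $2\eta n$. Then $\|\tilde A-A\|\le3\eta n$. Since $\|A\|_F\le Qn$, Weyl's inequality gives $\operatorname{rank}\tilde A\le Q^2/\eta^2$.

Take an $\eta n^{3/2}$-net of the ball of radius $(Q+1)n^{3/2}$ in the column space of $\tilde A$. It has constant size. For each net point $z$, choose the row labels $x$ to maximize $x^\top z$. Then choose the column labels $x'$ to maximize $x^\top\tilde Ax'$.

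Some net point approximates $\tilde Ax'_{\rm opt}$, where $x'_{\rm opt}$ belongs to an optimal pair for $\tilde A$. That point yields a pair within $2\eta n^2$ of the optimum for $\tilde A$. Return the pair with the best estimated score over all frames. Its true score is within $2\eta+2\cdot3\eta=8\eta$ of the maximum. ∎

The *score* of a vector $z$ in row $i$ is $\frac1n\sum_t\pi_{it}(z_t)$. Say that $L$ has *margin* $\beta'$ if each of its rows scores at least $\beta'$ more, in that row, than every other vector in the row space of $L$, and the same holds for columns.

**Lemma 6.** *Let $L$ be $\mu$-incoherent of rank $r$, with constant margin $\beta'>0$. Let $B$ have rank at most $r$ and differ from $L$ on at most $\kappa n^2$ entries, where*
$$\vartheta=(r+1)\sqrt\kappa\le\min\{1/(2\nu),\ \beta'/8\}.$$
*From $B$ and one fresh batch, we can compute $L$ in polynomial time with probability at least $1-n^{-12}$.*

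*Proof.* Mark the disagreements and apply Lemma 3 to the whole matrix. By (8), $I'$ and $J'$ are spanning. So $B_{I_0J'}=L_{I_0J'}$ has rank $r$, and the rows $I_0$ form a basis of the row space in both matrices. Write $L=AL_{I_0,[n]}$.

The map $a^\top B_{I_0,[n]}\mapsto a^\top L_{I_0,[n]}$ is a bijection between the two row spaces. It changes at most $\vartheta n$ coordinates. Thus, within the row space of $B$, row $i$ of $AB_{I_0,[n]}$ has the highest score in row $i$, by at least $\beta'-2\vartheta\ge3\beta'/4$.

As $z$ ranges over a fixed $r$-dimensional space, the sets $\{(t,y):z_t=y\}$ have VC dimension at most $r+1$. With the required probability, each row receives at least $m'/(2n)$ records, and all empirical scores are within $\beta'/4$ of the true scores. Maximizing the empirical score in each row therefore returns $AB_{I_0,[n]}$. A maximizer is found by solving the linear equations given by every set of at most $r$ records in the row.

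The resulting matrix has the same column space as $L$. Maximize the empirical score of each column within this space. The same deviation bound and the column margin show that the result is $L$. ∎

To finish, take $\mathcal X=\emptyset$ in Lemma 5. By (2), its output differs from $L$ on at most $(\eta'/\beta)n^2$ entries. By (2) and (8), $L$ has margin $\beta/(2\nu)$. For $\eta$ small enough, Lemma 6 returns $L$. ∎

### C. Proof of Theorem 3

We have $K\le1/\beta$. By a union bound, one run of the list step in Appendix B covers every $L^k$ on all but $\eta n^2$ entries.

By general position, a nonzero vector in the sum of two of the row spaces has fewer than $2r$ zero coordinates. Distinct row spaces intersect trivially, and no row is zero. Hence two components agree on fewer than $2r$ entries of any row. Also, any vector in the row space of $L^k$, other than its $i$th row, has score at most $2r/n$ in row $i$. The same holds for columns. So each component has margin $\beta/2$ for large $n$.

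We recover the components one at a time. Let $\mathcal K$ index those not yet found. Let $\mathcal X$ consist of all triples $(i,t,L^k_{it})$ with $k\notin\mathcal K$. Let $B$ be the output of Lemma 5, and let $x_k$ be the fraction of entries where $B=L^k$. Then
$$\max_{k\in\mathcal K}\alpha_k-\eta'-o(1)\le s(B)\le\sum_{k\in\mathcal K}\alpha_kx_k,$$
and so
$$\sum_{k\in\mathcal K}x_k\ge1-\eta'/\beta-o(1). \tag{9}$$
We show that a single term accounts for almost all of this sum.

Fix $\zeta>0$. Call a row or column *$k$-rich* if $B=L^k$ on at least $\zeta n$ of its entries. We claim that, for $k\ne k'$ and large $n$, fewer than $\zeta n$ rows are both $k$-rich and $k'$-rich.

Suppose otherwise. In each such row, the product of the two agreement sets has density at least $\zeta^2$ in $[n]^2$. By Jensen's inequality, the intersection of these products over $r+1$ random such rows has expected density at least $\zeta^{2r+2}$. Repeated rows have probability $O(1/n)$. Hence some $r+1$ distinct rows have $2r$ common columns of agreement with $L^k$, and $2r$ with $L^{k'}$.

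On these rows, the column space of $B$ contains the columns of both $U^k$ and $U^{k'}$. Together they have rank $r+1$, by general position. This contradicts $\operatorname{rank}B\le r$ and proves the claim. The claim also holds for columns.

Let $I_k$ and $J_k$ be the rows and columns that are rich only for $k$, and put $p_k=|I_k||J_k|/n^2$. The claim gives $x_k\le p_k+2K\zeta$, and hence $x_k\le\sqrt{x_kp_k}+2K\zeta$. The sets $I_k$ are disjoint, as are the sets $J_k$. So $\sum_k\sqrt{p_k}\le1$ by the Cauchy–Schwarz inequality. Therefore
$$\sum_{k\in\mathcal K}x_k\le\sqrt{\max_{k\in\mathcal K}x_k}+2K^2\zeta .$$
Together with (9), this makes some $x_k$, with $k\in\mathcal K$, as close to $1$ as we wish when $\eta$ and $\zeta$ are small. Lemma 6 then returns $L^k$. Repeating $K$ times with fresh batches recovers all components. ∎

### D. Proof of Theorem 4

**(i)** We may assume $1/(40\alpha\eta)\ge1$. Put $h=\lfloor1/(10\alpha\eta)\rfloor$, so that $1/(40\alpha\eta)\le h/2$. Choose $h$ levels in $[1/2,1]$ with spacing $1/(2h)>18\delta$.

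Let every row of $L$ be constant. The first $\lceil4\eta n\rceil$ rows take independent uniform levels, and the others equal $1$. This matrix has rank one and is $4$-incoherent.

The genuine records are noiseless. For each one in the first rows, the adversary adds the other $h-1$ levels at the same position. With probability $1-o(1)$, the total number of records is at most $m+5\eta mh\le m/\alpha$. The resulting multiset is independent of the chosen levels.

Lists of at most $h/2$ values therefore miss at least half of the entries in these rows, in expectation. With probability at least $1/3$, they miss more than a quarter of them, which is more than $\eta n^2$ entries.

**(ii)** Suppose that such an algorithm exists. Given $Y\in\mathbb Z_q^{n\times n}$, sample $m$ uniform positions. At each position, create a record for every integer $y$ with $|y|\le r^2q$ that is within $r$ of $Y_{it}$ modulo $q$. There are $O(r^3)$ such integers.

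If $Y=AS+E\bmod q$, then with probability $1-o(1)$ all entries of $S$ and $E$ are at most $r$ in absolute value. At every sampled position, one record then equals the entry of the integer matrix $L=AS$, which has rank at most $r$. After rescaling, we run the algorithm with $1/\alpha=O(r^3)$ and $\delta=1/(20r^2q)$. We scale its lists back and round them to integers.

For polynomially bounded $q$ and large $r$, we have $b\le r$. So the lists have size at most $r^c$, with $c$ independent of the exponent of $q$. Choose a prime $q$ of order $r^{c+2}$. Choose $n$ to be a large enough power of $r$ that $m\le n^2/8$.

Count the entries where $Y_{it}$ is within $r$, modulo $q$, of a listed value. In the LWE case, at least half of the entries are counted, with probability at least $3/4-o(1)$. If $Y$ is uniform, its unsampled entries are independent of the lists. The counted fraction is then at most $1/8+o(1)$, with probability $1-o(1)$. This distinguishes the two cases in polynomial time, contradicting the assumption. ∎

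## References

[1] X.-Y. Liu, X. Wang, L. Kong, M. Qiu, and M.-Y. Wu, "An LS-Decomposition approach for robust data recovery in wireless sensor networks," arXiv:1509.03723, 2015.

[2] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, and B. Zhou, "Achieving order-optimal matrix completion via nuclear norm minimization," arXiv:2612.05894, 2026.

[3] E. Candès, X. Li, Y. Ma, and J. Wright, "Robust principal component analysis?" *J. ACM*, 2011.

[4] Z. Zhou, X. Li, J. Wright, E. Candès, and Y. Ma, "Stable principal component pursuit," *ISIT*, 2010.

[5] Y. Cherapanamjeri, K. Gupta, and P. Jain, "Nearly-optimal robust matrix completion," arXiv:1606.07315, 2016.

[6] Y. Chen, J. Fan, C. Ma, and Y. Yan, "Bridging convex and nonconvex optimization in robust PCA: Noise, outliers and missing data," *Ann. Statist.*, 2021.

[7] A. Ganesh, J. Wright, X. Li, E. Candès, and Y. Ma, "Dense error correction for low-rank matrices via principal component pursuit," *ISIT*, 2010.

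[8] Y. Chen, A. Jalali, S. Sanghavi, and C. Caramanis, "Low-rank matrix recovery from errors and erasures," *IEEE Trans. Inf. Theory*, 2013.

[9] D. Pimentel-Alarcón, "Mixture matrix completion," *NeurIPS*, 2018.

[10] Y. Chen, C. Ma, H. V. Poor, and Y. Chen, "Learning mixtures of low-rank models," *IEEE Trans. Inf. Theory*, 2021.

[11] M. Charikar, J. Steinhardt, and G. Valiant, "Learning from untrusted data," *STOC*, 2017.

[12] S. Karmalkar, A. Klivans, and P. Kothari, "List-decodable linear regression," *NeurIPS*, 2019.

[13] P. Raghavendra and M. Yau, "List decodable learning via sum of squares," *SODA*, 2020.

[14] V. Cohen-Addad et al., "A PTAS for $\ell_0$-low rank approximation: Solving dense CSPs over reals," *SODA*, 2024.

[15] N. Srebro, N. Alon, and T. Jaakkola, "Generalization error bounds for collaborative prediction with low-rank matrices," *NIPS*, 2004.

[16] N. Srebro and A. Shraibman, "Rank, trace-norm and max-norm," *COLT*, 2005.

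[17] S. Goreinov and E. Tyrtyshnikov, "The maximal-volume concept in approximation by low-rank matrices," *Contemp. Math.*, 2001.

[18] J. Kelner, J. Li, A. Liu, A. Sidford, and K. Tian, "Matrix completion in almost-verification time," arXiv:2308.03661, 2023.

[19] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, 1999.

[20] R. Pollack and M.-F. Roy, "On the number of cells defined by a set of polynomials," *C. R. Acad. Sci. Paris*, 1993.

[21] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[22] J. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[23] O. Regev, "On lattices, learning with errors, random linear codes, and cryptography," *J. ACM*, 2009.

[24] B. Applebaum, D. Cash, C. Peikert, and A. Sahai, "Fast cryptographic primitives and circular-secure encryption based on hard learning problems," *CRYPTO*, 2009.

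[25] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.
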